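# Steering Transformer Training: Symmetry, Teleportation, and the Number of Gradient Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Teleportation changes the weights of a network between gradient steps without changing its function. Existing guarantees of faster convergence for general losses assume convexity and access to whole level sets. They leave open how much the symmetries of an actual Transformer can accomplish. We answer this question for pre-normalized Transformers with softmax attention and SwiGLU layers, trained with the square or cross-entropy loss. For generic data and initialization, gradient descent with a small constant learning rate and suitable teleportations reaches almost every prescribed model exactly. With $h$ heads per layer and depth $D$, it needs only $O(h+\log D)$ steps. The same number of steps brings the loss arbitrarily close to its global infimum. This number does not depend on the width, the context length, the conditioning or the accuracy. Reaching a generic model requires $\Omega(h)$ steps, and teleportation by diagonal matrices requires a number proportional to the width. The bounds are the same for sinusoidal and rotary encodings, although their symmetry groups differ.

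## 1 Introduction

A symmetry leaves the predictions of a network unchanged, but it changes the effect of the next gradient step. A sequence of symmetries is therefore a way to control training. We determine where this control can take a Transformer and how many steps it needs.

**Teleportation.** Armenta et al. (2023) and Zhao et al. (2022) proposed moving along symmetry orbits during training. Zhao et al. (2024) proved convergence to nearly stationary orbits for nonconvex losses, and a faster rate under strong convexity. Mishkin et al. (2025) obtained faster rates for convex losses with stable Hessians. These faster rates allow teleportation over a whole level set, while practical methods use much smaller groups. Kim (2026) showed that equivalent Transformers follow different trajectories under standard optimizers. None of these works determines which models teleportation can reach.

**Symmetry and Positional Encoding.** Tran et al. (2025) found the maximal symmetry group of multihead attention. Our starting point is Anonymous (n.d.); see also Tran et al. (2026). That work shows that rotary encoding (RoPE) reduces the query–key symmetry to an abelian group. It teleports with diagonal matrices, and it sets the goal of exploiting the full symmetry structure. We quantify what the full structure offers.

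**Optimization as Control.** Mudrik et al. (2026) formulate first-order optimization as a minimum-time control problem. Tie et al. (2010) study discrete-time bilinear systems that are controllable outside a null set. Shumailov et al. (2021) manipulate training through the order of the data. In our setting the data and the learning rate are fixed, and every intervention preserves the function.

**Contributions.** The paper proceeds as follows.

1. Section 2 defines the model and its symmetry group, together with subgroups ranging from diagonal matrices to the full group.
2. Section 3 states that teleportation reaches almost every model. For each subgroup, the upper and lower bounds on the number of steps match up to a constant factor and an additive $O(\log D)$.
3. Section 4 presents the mechanism. Two steps place the last normalization gain anywhere, and this gain then controls the gradients of the other weights.

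Appendices A and B complete the proofs.

## 2 Transformers and Their Symmetry Group

### 2.1 Parameter Space and Loss

**Parameter space.** Fix a width $d=hd_h$, a sequence length $L\ge2$ and a depth $D\ge1$. The feedforward width $m$ and output dimension $v$ satisfy $d\le m,v\le\kappa d$ for an integer $\kappa<d$. Asymptotic notation treats $\kappa$ as a constant.

Tokens are row vectors. The normalization $N(z)=z/\sqrt{\varepsilon_0+\|z\|^2/d}$, with $\varepsilon_0>0$, acts on each token. Each of the $D$ blocks has its own weights and updates $\mathbf x\in\mathbb R^{L\times d}$ by

$$\mathbf x\leftarrow \mathbf x+\mathrm{MHA}\big(N(\mathbf x)\operatorname{diag}(\gamma^A)\big),\qquad \mathbf x\leftarrow \mathbf x+\mathrm{FFN}\big(N(\mathbf x)\operatorname{diag}(\gamma^F)\big),$$

where

$$\mathrm{MHA}(\mathbf u)=\sum_{i=1}^h\operatorname{softmax}\big[u_aQ_iR^{a-b}K_i^\top u_b^\top\big]_{a,b}\,\mathbf uV_iO_i^\top,$$

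$$\mathrm{FFN}(\mathbf u)=\big(\operatorname{silu}(\mathbf uW^1)\odot\mathbf uW^2\big)(W^3)^\top .$$

Here $\operatorname{silu}(z)=z/(1+e^{-z})$ and $W^1,W^2,W^3\in\mathbb R^{d\times m}$. We write $Q=[Q_1,\dots,Q_h]\in\mathbb R^{d\times d}$, and likewise $K,V,O$. The softmax may be causally masked or unmasked. For RoPE, $R$ is the rotary matrix, and otherwise $R=I$. Sinusoidal encoding translates the input, so we absorb it into the data.

If $\phi(\mathbf x)$ is the output of the last block, the model is

$$f(\mathbf x;\theta)=N(\phi(\mathbf x))\operatorname{diag}(\beta)\,U,\qquad \beta\in\mathbb R^d,\quad U\in\mathbb R^{d\times v}.$$

All weights are trained. We write $\theta=(w,\beta)\in\Theta$ and $w=(\gamma,W)$. The vector $\gamma$ collects the $2Dd$ *inner gains*, and $W$ collects all matrices, including $U$.

**Loss.** The data are $M$ sequences $\mathbf x_s$, with a label $y_{s,a}$ at each position $a$. The loss is

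$$\mathcal L(\theta)=\sum_{s,a}\Big(\psi\big(f(\mathbf x_s;\theta)_a\big)-\big\langle y_{s,a},f(\mathbf x_s;\theta)_a\big\rangle\Big).$$

We allow two choices.

- *Square loss.* Here $\psi(z)=\frac12\|z\|^2$ and the labels are arbitrary vectors.
- *Cross-entropy.* Here $\psi$ is log-sum-exp on $v+1$ classes, and the labels are probability vectors with positive entries. Adding a constant to all logits has no effect, so we identify $\mathbb R^v$ isometrically with the zero-sum logits and project the labels onto this space.

In both cases the labels range over an open set, and $\psi(z)-\langle y,z\rangle$ grows at least linearly in $\|z\|$.

### 2.2 Symmetry Group and Teleportation

**Symmetry group.** Let $G$ be generated by the following linear maps of $\Theta$, each of which preserves $f$.

1. In one head, $(Q_i,K_i)\mapsto(Q_iA,K_iA^{-\top})$. Without RoPE, $A\in\mathrm{GL}(d_h)$. With RoPE, $A$ belongs to the group $\mathrm H(d_h)$ of matrices that rotate and scale each rotary plane.
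2. In one head, $(V_i,O_i)\mapsto(V_iB,O_iB^{-\top})$ with $B\in\mathrm{GL}(d_h)$.
3. One coordinate of $\gamma$ or $\beta$ is multiplied by $\lambda>0$, and the corresponding rows of the matrices that read it are divided by $\lambda$.
4. One column of $W^2$ is multiplied by $\lambda>0$, and the same column of $W^3$ is divided by $\lambda$.

The first two families are the attention symmetries of Anonymous (n.d.). The last two are the usual rescalings of the remaining layers. We omit permutations, which do not affect the results.

For a divisor $\rho$ of $d_h$, let $G_\rho$ be the subgroup in which every $A$ and $B$ is block diagonal with $\rho\times\rho$ blocks. Thus $G_{d_h}=G$, while $G_1$ consists of diagonal rescalings.

**Definition 2.1 (Teleported run).** A *$G_\rho$-run* of $T$ steps with learning rate $\eta>0$ is a sequence

$$\theta_{n+1}=g_n\theta_n-\eta\nabla\mathcal L(g_n\theta_n),\qquad g_n\in G_\rho,\quad 0\le n<T.$$

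It *reaches* $\theta^*$ if $\theta_T\in G\theta^*$. In that case $f(\cdot\,;\theta_T)=f(\cdot\,;\theta^*)$ on all inputs.

## 3 On the Effect of Symmetry on the Number of Steps

**Theorem 3.1 (Reachability by teleportation).** *Let $k=d/\rho$ and*

$$T_\rho=3(5\kappa+9)\big(4k+3\lceil\log_2D\rceil+8\big)+4 .$$

1. *Assume $M\ge Dd^2$. For almost every dataset and initialization $\theta_0$, and almost every target $\theta^*\in\Theta$, there is $\eta_0>0$ with the following property. For every $\eta\in(0,\eta_0)$, some $G_\rho$-run of $T_\rho$ steps from $\theta_0$ reaches $\theta^*$.*
2. *For every dataset and initialization, the targets reached by $G_\rho$-runs of at most $k/2$ steps, with any learning rate, form a null set.*

The proof is in Appendix A. We first gain control of $\beta$, and through it of the inner gains. Small inner gains decouple the blocks. The value–output symmetry then writes arbitrary matrices into the value weights of all blocks at once, in $O(k)$ steps. We use these matrices to point the gradients of the remaining weights toward their targets.

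**Corollary 3.2 (Global optimization).** *For the datasets and initializations of part 1, every $\delta>0$ and all sufficiently small $\eta$, some $G$-run of $O(h+\log D)$ steps ends with loss at most $\inf\mathcal L+\delta$. The number of steps is independent of $\delta$.*

*Proof.* The set $\{\mathcal L<\inf\mathcal L+\delta\}$ is open and nonempty, so it contains a reachable target. $\square$

When $\log D=O(h)$, the theorem gives the following comparison. The first row is proved in Appendix A.3.

| Available control | Steps needed to reach almost every model |
|---|---|
| Learning-rate schedule, no teleportation | at least $4Dd^2$ |
| Diagonal teleportation | $\Theta(d)$ |
| Teleportation with $\rho\times\rho$ blocks | $\Theta(d/\rho)$ |
| Full symmetry group | $\Theta(h)$ |

**Remark 3.3 (Positional encoding).** For $A\in\mathrm H(d_h)$, the matrix $AA^\top$ is diagonal. By Lemma 4.1 below, the query–key symmetry of RoPE therefore offers no more control than diagonal rescaling. This does not change the order of the step count, because the construction needs only scalars on queries and keys.

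**Remark 3.4 (Preserving the function does not constrain the outcome).** Suppose a property of the trained model holds for all runs of $T_\rho$ steps at all small learning rates. Then it holds for almost every model of the architecture. Any guarantee of generalization must therefore use how the teleportations are chosen. Likewise, checking that each update is an honest gradient step or a symmetry certifies essentially nothing about the final model.

## 4 Teleportation via Normalization Gains

The first lemma restates the standard transformation law for gradients under a linear symmetry; see Zhao et al. (2022).

**Lemma 4.1.** *Put $b_n=g_n\cdots g_0$, $z_0=\theta_0$ and $z_{n+1}=b_n^{-1}\theta_{n+1}$. Then*

$$z_{n+1}=z_n-\eta\,(b_n^\top b_n)^{-1}\nabla\mathcal L(z_n).\tag{1}$$

*Every sequence $b_n\in G_\rho$ arises from a run.*

*Proof.* We have $g_n\theta_n=b_nz_n$, and invariance gives $\nabla\mathcal L(bz)=b^{-\top}\nabla\mathcal L(z)$. For the last claim, take $g_n=b_nb_{n-1}^{-1}$ with $b_{-1}=I$. $\square$

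**Definition 4.2 (Free step).** A *free step* is a map $\theta\mapsto\theta-\Pi\nabla\mathcal L(\theta)$, where $\Pi$ has one of the following types and vanishes on all other coordinates.

1. Multiplication by $s\ge0$ on one of $Q,K,O,W^1,W^2$ in all blocks, on a set of columns of the matrices $W^3$, or on $U$.
2. Multiplication by an arbitrary nonnegative diagonal matrix on $\gamma$, or on $\beta$.
3. Right multiplication of the matrix $V$ in each block by its own positive semidefinite, block-diagonal matrix with $\rho\times\rho$ blocks.

**Lemma 4.3.** *For each type there are elements $b(\eta,\Pi)\in G_\rho$, continuous in $\Pi$, such that $\eta(b^\top b)^{-1}\to\Pi$ locally uniformly as $\eta\to0$.*

*Proof.* We take $b=P^{-1/2}$ for a positive definite element $P\in G_\rho$ with $\eta P\to\Pi$.

For type 3 with matrix $S$, let $P$ send $(V,O)$ to $\big(V(I+S/\eta),\,O(I+S/\eta)^{-1}\big)$. For types 1 and 2, except for $W^1$, multiply the selected coordinates by $\lambda=1+s/\eta$ and divide their partners in Section 2.2 by $\lambda$.

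For $W^1$, multiply $(\gamma^F,W^1,W^2,W^3)$ by $(\lambda^{-1},\lambda,\lambda^{1/2},\lambda^{1/2})$. This is a product of symmetries 3 and 4, and $\eta\lambda^{1/2}\to0$. $\square$

Free steps give each coordinate of $\beta$ its own step size. This allows any displacement, including an uphill one, if we first overshoot. The barrier argument below is modeled on variational proofs of diagonal matrix scaling (Marshall & Olkin, 1968).

**Lemma 4.4 (Two steps suffice).** *Let $E:\mathbb R^d\to\mathbb R$ be $C^1$, with $E(\beta)\ge c_1\|\beta\|-c_2$ for some $c_1>0$. Suppose that no partial derivative of $E$ vanishes at $\beta^0$. Then every $\beta^*$ is reached from $\beta^0$ by two gradient steps with positive coordinatewise step sizes.*

*Proof.* Let $\sigma_a=-\operatorname{sign}\partial_aE(\beta^0)$, and choose $\omega>\max(\|\beta^0\|_\infty,\|\beta^*\|_\infty)$. On the open orthant $\{\sigma_a\beta_a>\omega\text{ for all }a\}$, the function

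$$E(\beta)-\sum_a\log(\sigma_a\beta_a-\omega)$$

tends to $+\infty$ at the boundary and at infinity. It therefore has a minimizer $\hat\beta$, at which $\partial_aE(\hat\beta)$ has sign $\sigma_a$.

The displacement $\hat\beta_a-\beta^0_a$ has sign $\sigma_a$, and $\beta_a^*-\hat\beta_a$ has sign $-\sigma_a$. Each is opposite to the corresponding partial derivative at its starting point. $\square$

## 5 Conclusion

The symmetries of a Transformer give control over the entire outcome of training. The required number of gradient steps is governed by the ratio of the width to the size of the symmetry blocks. For the full group this ratio is the number of heads, under either positional encoding.

The theorem describes the limit of what teleportation can do, and it is not a practical optimizer. The teleportations depend on the target and grow as $\eta\to0$. The loss need not decrease along the way, and we do not estimate $\eta_0$. The lower bound concerns prescribed targets, so minimizing a particular loss may take fewer steps. Momentum, finite input vocabularies and the necessity of the $\log D$ term remain open.

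## References

Anonymous. Accelerating Transformer training: Architectural symmetry, positional encoding, and teleportation. Manuscript under double-blind review, n.d.

M. Armenta et al. Neural teleportation. *Mathematics*, 11(2):480, 2023.

B. J. Kim. Same function, different trajectory: No standard optimizer is equivariant to Transformer reparameterization. arXiv:2610.18085, 2026.

A. W. Marshall and I. Olkin. Scaling of matrices to achieve specified row and column sums. *Numerische Mathematik*, 12, 1968.

A. Mishkin, A. Bietti, and R. M. Gower. Level set teleportation: An optimization perspective. *AISTATS*, 2025.

L. Mudrik, I. Kaminer, and P. P. Khargonekar. First-order optimization as minimum-time control. arXiv:2608.13915, 2026.

I. Shumailov et al. Manipulating SGD with data ordering attacks. *NeurIPS*, 2021.

L. Tie, K.-Y. Cai, and Y. Lin. On uncontrollable discrete-time bilinear systems which are "nearly" controllable. *IEEE Transactions on Automatic Control*, 55(12), 2010.

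H. V. Tran et al. Equivariant neural functional networks for Transformers. *ICLR*, 2025.

V.-H. Tran, V. K. Bui, V.-H. Trinh, T. Lai Ngoc, and T. M. Nguyen. Functional equivalence in attention: A comprehensive study with applications to linear mode connectivity. arXiv:2606.17830, 2026.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS*, 9(4), 1996.

B. Zhao, N. Dehmamy, R. Walters, and R. Yu. Symmetry teleportation for accelerated optimization. *NeurIPS*, 2022.

B. Zhao, R. M. Gower, R. Walters, and R. Yu. Improving convergence and generalization using parameter symmetries. *ICLR*, 2024.

## A A Proof for Theorem 3.1

### A.1 Gradients at Small Gains

Put $r_{s,a}=\nabla\psi(0)-y_{s,a}$. For $c\in\mathbb R^d$, define

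$$\Lambda_c(w)=\sum_{s,a}\big\langle r_{s,a},\,f(\mathbf x_s;w,c)_a\big\rangle .$$

This function is analytic, and it is linear in $c$. Since $f$ is linear in $\beta$,

$$\partial_{\beta_a}\mathcal L(w,0)=\Lambda_{e_a}(w),\qquad \nabla_w\mathcal L(w,-\varepsilon c)=-\varepsilon\nabla\Lambda_c(w)+O(\varepsilon^2).\tag{2}$$

Write $\Lambda_c^{t,\tau}(W)$ for its value when all attention gains equal $t$ and all feedforward gains equal $\tau$. At $t=\tau=0$, every block is the identity. To first order in $t$, the attention sublayer of block $\ell$ adds

$$t\,\bar{\mathbf u}\,V^{(\ell)}(O^{(\ell)})^\top,\tag{3}$$

where row $a$ of $\bar{\mathbf u}$ is the average of the rows of $N(\mathbf x)$ visible from position $a$.

Values carry a factor $t$, attention logits a factor $t^2$, and feedforward outputs a factor $\tau^2$. Hence the quotients below extend analytically, and the limits are locally uniform:

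$$F_c^X=\lim_{t\to0}t^{-1}\nabla_X\Lambda_c^{t,0}\quad(X=V,O),\qquad F_c^X=\lim_{t\to0}t^{-3}\nabla_X\Lambda_c^{t,0}\quad(X=Q,K),$$

$$F^j(t)=\lim_{\tau\to0}\tau^{-2}\nabla_{W^j}\Lambda_{\mathbf 1}^{t,\tau}\quad(j=1,2,3),\qquad F^U(t)=\nabla_U\Lambda_{\mathbf 1}^{t,0}.$$

Here $\mathbf 1$ is the all-ones vector. The chain rule and (3) give four properties.

- **(P1)** In block $\ell$, we have $F_c^V=C(c)O^{(\ell)}$ and $F_c^O=C(c)^\top V^{(\ell)}$. The matrix $C(c)$ is linear in $c$ and otherwise depends only on the data and $U$.
- **(P2)** In block $\ell$, the fields $F_{\mathbf 1}^Q,F_{\mathbf 1}^K,F_{\mathbf 1}^O$ are linear functions of $V^{(\ell)}$.
- **(P3)** Each column of $F^1(0)$ and of $F^2(0)$ is a linear function of the corresponding column of $W^3$.
- **(P4)** $F^3(t)$ does not depend on any $W^3$, and $F^U(t)$ does not depend on $U$. The derivatives $\dot F^3(0)$ and $\dot F^U(0)$ are linear functions of $(V^{(1)},\dots,V^{(D)})$.

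The coefficients of the linear maps in (P2)–(P4) do not involve any $V$ or $W^3$.

We fix three partitions.

- Split $\{1,\dots,d\}$ into $k$ intervals of length $\rho$. For each interval, take two vectors supported on it, with entries $(1,\dots,1)$ and $(1,2,\dots,\rho)$. Call these vectors $c_1,\dots,c_{2k}$.
- Split the $m$ column indices of $W^3$ into at most $\kappa$ *column groups* of size at most $d$.
- Split the rows of $U$ into at most $2\kappa+2$ *row groups* of size at most $d/(\kappa+1)$.

Finally, define $\Delta_0(w)=\det(UU^\top)\prod_a\Lambda_{e_a}(w)$. For each inner gain $\gamma_j$, define $\xi_j(w)\in\mathbb R^d$ by $\partial_{\gamma_j}\Lambda_c=\langle c,\xi_j\rangle$.

**Lemma A.1 (Nondegeneracy).** *If $M\ge Dd^2$, the following hold for almost every pair of a dataset and a parameter $\theta$.*

1. *$\Delta_0(w)\ne0$, and $\partial_{\beta_a}\mathcal L(\theta)\ne0$ for all $a$.*
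2. *Any $d$ of the vectors $\xi_j$ are linearly independent.*
3. *Let $O_J$ consist of the columns of some $O^{(\ell)}$ in one of the $k$ intervals $J$. Then $(S_1,\dots,S_{2k})\mapsto\sum_\nu C(c_\nu)O_JS_\nu$, defined on symmetric $\rho\times\rho$ matrices, is onto $\mathbb R^{d\times\rho}$.*
4. *The linear maps in (P2) and (P3) are invertible.*
5. *The linear map $\dot F^3(0)$ is onto when its output is restricted to one column group, taken in all $D$ blocks together. The linear map $\dot F^U(0)$ is onto when its output is restricted to one row group.*

The lemma is proved in Appendix B.

### A.2 The Upper Bound

A *hybrid* of $\theta_0$ and $\theta^*$ takes each coordinate from one of these two points. There are finitely many hybrids, and each is a surjective linear function of the pair. By Fubini's theorem, for almost every dataset and $\theta_0=(w_0,\beta_0)$, almost every $\theta^*$ is such that the conclusions of Lemma A.1 hold at all hybrids. Fix such a dataset and $\theta_0$, and call these targets *generic*.

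Steps 1–4 show that free steps reach a dense set. Step 5 passes to exact reachability by runs.

**Step 1 (Signed steps).** A *signed step* is a map

$$w\mapsto w+\Pi\nabla\Lambda_c(w),$$

where $c\in\mathbb R^d$ is arbitrary and $\Pi$ is an operator from Definition 4.2 that acts on $w$. Replacing $c$ by $-c$ reverses its direction.

Let $\mathcal B_n$ be the closure of the set reached from $w_0$ by $n$ signed steps. Let $\mathcal F_n$ be the closure of the set reached from $\theta_0$ by $n$ free steps. By continuity, a signed step maps $\mathcal B_n$ into $\mathcal B_{n+1}$, and a free step maps $\mathcal F_n$ into $\mathcal F_{n+1}$. Both sequences of sets increase, since $\Pi=0$ is allowed.

We use the following observation twice.

> **(∗)** Let $\Delta$ be analytic with $\Delta(w_0)\neq0$. Every finite signed trajectory from $w_0$ is a limit of signed trajectories of the same length along which $\Delta$ never vanishes.

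To see this, multiply every $\Pi$ in the trajectory by $\lambda$. The value of $\Delta$ at each iterate is analytic in $\lambda\in\mathbb R$ and nonzero at $\lambda=0$. It is therefore nonzero on a punctured neighborhood of $\lambda=1$.

We claim that

$$w\in\mathcal B_n\quad\Longrightarrow\quad(w,0)\in\mathcal F_{3n+2}.\tag{4}$$

Suppose $\Delta_0(w)\ne0$. Then $U$ has rank $d$, and no column of $N(\phi(\mathbf x_s))$ vanishes for all $s$. The linear map from $\beta$ to the outputs on the data is thus injective, so $\mathcal L(w,\cdot)$ grows at least linearly. By (2), Lemma 4.4 applies with starting point $\beta=0$. By Lemma A.1(1), it also applies at $\theta_0$, which gives $(w_0,0)\in\mathcal F_2$.

From $(w,0)$ with $\Delta_0(w)\neq0$, two free steps lead to $(w,-\varepsilon c)$. By (2), a third free step with operator $\Pi/\varepsilon$ leads to

$$\big(w+\Pi\nabla\Lambda_c(w)+O(\varepsilon),\ -\varepsilon c\big).$$

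Letting $\varepsilon\to0$ and using induction proves (4) for trajectories along which $\Delta_0\ne0$. Observation (∗) and closedness give (4) in general.

**Step 2 (The inner gains).** Let $\mathcal A_n$ be the closure of the projection of $\mathcal B_n$ to the matrices $W$. Put $n_0=\lceil\log_2D\rceil+2$. We claim that

$$W\in\mathcal A_n\quad\Longrightarrow\quad(\gamma,W)\in\mathcal B_{n+n_0}\ \text{ for every }\gamma.\tag{5}$$

Let $\gamma^*$ be the inner gain vector of a generic target. Define $\Delta(w)$ as the product of the determinants of all choices of $d$ vectors $\xi_j$, taken over all points obtained from $w$ by replacing some gains with their values in $\gamma^*$. This function is analytic, and $\Delta(w_0)\ne0$.

Start from any $w$ with $\Delta(w)\ne0$, and choose $c$ orthogonal to none of the $\xi_j$. After possibly replacing $c$ by $-c$, at least half of the coordinates with $\gamma_j\ne\gamma_j^*$ satisfy

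$$(\gamma_j^*-\gamma_j)\langle c,\xi_j\rangle>0 .$$

One signed step sets these coordinates to their targets and leaves all others fixed. By the definition of $\Delta$, we can repeat this at the new point. After $\lceil\log_2(2D)\rceil$ steps, at most $d$ coordinates remain. Their vectors $\xi_j$ are independent, so one more choice of $c$ gives all of them the required signs.

Thus $n_0$ signed steps replace $\gamma$ by $\gamma^*$ without changing $W$. By (∗), the points with $\Delta\ne0$ are dense in $\mathcal B_n$. The vectors $\gamma^*$ are dense as well, so (5) follows by taking closures.

**Step 3 (Three operations on the matrices).** Let $W\in\mathcal A_n$. By (5), we may choose the inner gains freely at a cost of $n_0$ steps.

*(a) All value matrices can be set arbitrarily, at cost $n_0+4k$.* By Lemma A.1(3), the desired displacement of the columns $J$ of $V^{(\ell)}$ has the form $\sum_\nu C(c_\nu)O_JS_\nu$. Write $S_\nu=S_\nu^+-S_\nu^-$ with both terms positive semidefinite.

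Choose gains $(t,0)$. For each $\nu$, take the two signed steps given by $(c_\nu,S_\nu^+/t)$ and $(-c_\nu,S_\nu^-/t)$. The vectors $c_\nu$ do not depend on $\ell$ or $J$, so the same $4k$ steps serve all blocks and intervals. By (P1), these steps converge as $t\to0$ to translations whose sum is the desired displacement. The result lies in the closed set $\mathcal A_{n+n_0+4k}$.

*(b) One limiting field can be added, at cost $n_0+1$.* Consider any of $F_{\mathbf 1}^Q$, $F_{\mathbf 1}^K$, $F_{\mathbf 1}^O$, $F^j(t)$ and $F^U(t)$. We can add any real multiple of it to the corresponding matrices. To do so, choose the gains as in its definition, take one signed step with $c=\pm\mathbf 1$ and the appropriately rescaled step size, and pass to the limit.

The update of $W^3$ can be restricted to a column group through $\Pi$. The update of $U$ can be restricted to a row group by replacing $\mathbf 1$ with the indicator vector of that group.

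*(c) One derivative can be added, at cost $2n_0+2$.* On a column group of $W^3$, use (b) to add $F^3(t)/t$, and then to add $-F^3(0)/t$. By (P4), the first update does not change the second field. The total displacement is therefore $(F^3(t)-F^3(0))/t$, which tends to $\dot F^3(0)$. In the same way we can add $\dot F^U(0)$ on a row group of $U$. This is a discrete form of the commutator maneuver of geometric control.

**Step 4 (Reaching a dense set).** Let $\theta^*=(w^*,\beta^*)$ be generic. We perform the following rounds in order. Throughout, the matrices other than $V$ and $W^3$ agree with those of a hybrid, so parts 3–5 of Lemma A.1 apply.

1. Use (a) to choose the value matrices so that $F_{\mathbf 1}^Q=Q^*-Q$ in every block. Add this field by (b). Do the same for $K$ and $O$. This takes three rounds.
2. For each row group of $U$, use (a) to make $\dot F^U(0)$ equal to $U^*-U$ on that group, and apply (c). This takes at most $2\kappa+2$ rounds.
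3. In the same way, at most $\kappa$ rounds set all matrices $W^3$ to any prescribed values. Set them so that $F^1(0)=W^{1*}-W^1$, and apply (b). Do the same for $W^2$. Then set $W^3$ to its target. This takes at most $3\kappa+2$ rounds.
4. Set the value matrices to their targets by (a), and then the inner gains by (5). This takes two rounds.

There are at most $5\kappa+9$ rounds, and each costs at most $4k+3n_0+2$ signed steps. Hence $w^*\in\mathcal B_n$ for $n=(5\kappa+9)(4k+3n_0+2)$.

By (4), $(w^*,0)\in\mathcal F_{3n+2}$. Since $\Delta_0(w^*)\neq0$, two more free steps set $\beta=\beta^*$. We have $3n+4=T_\rho$, and generic targets are dense, so $\mathcal F_{T_\rho}=\Theta$.

**Step 5 (Exact reachability at a positive learning rate).** Write every nonnegative step size as a square, and every positive semidefinite block as a product $ZZ^\top$. Each of the finitely many sequences of $T_\rho$ step types then gives an analytic endpoint map $\Phi$ from a Euclidean space to $\Theta$. By Step 4, the union of their images is dense.

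These maps are built from arithmetic, square roots, exponentials and logarithms. Their images are therefore definable in the real exponential field. This structure is o-minimal (Wilkie, 1996), so a definable set with empty interior is a finite union of lower-dimensional cells and is null (van den Dries, 1998, Chapters 3–4). Applied to the complement, this shows that the union of the images has full measure.

By Sard's theorem, almost every $\theta^*$ is an attained regular value of some $\Phi$. Such a $\Phi$ has a continuous right inverse $\iota$ on a closed ball $\mathcal D$ centered at $\theta^*$.

Let $\Phi_\eta$ be the endpoint map of (1) with the group elements of Lemma 4.3. It is continuous, and $\Phi_\eta\to\Phi$ locally uniformly. For all sufficiently small $\eta$, the map

$$z\mapsto\theta^*+z-\Phi_\eta(\iota(z))$$

therefore sends $\mathcal D$ into itself. By Brouwer's theorem it has a fixed point, and there $\Phi_\eta(\iota(z))=\theta^*$. Lemma 4.1 gives a run that reaches $\theta^*$. This proves part 1. $\square$

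### A.3 The Lower Bound

For $b\in G_\rho$, the operator $b^\top b$ is determined by the positive definite matrices $AA^\top$ and $BB^\top$ and by the positive rescaling factors. It thus belongs to a smooth family with

$$\chi=D\big(d(\rho+1)+2d+m\big)+d\ \le\ \rho\big(D(4d+m)+d\big)$$

parameters. By (1), the targets reached in $T$ steps lie in the image of a smooth map from a manifold of dimension $\dim G+T\chi+1$. The last coordinate is $\eta$.

We have

$$\dim\Theta=D(4d^2+3dm+2d)+d+dv,\qquad \dim G\le D(2dd_h+2d+m)+d,$$

so $\dim\Theta-\dim G\ge D(2d^2+2dm)+d^2$. If $T\le d/(2\rho)$, then

$$T\chi+1\le D\big(2d^2+\tfrac12dm\big)+\tfrac12d^2+1<\dim\Theta-\dim G .$$

The image is therefore null, which proves part 2.

A learning-rate schedule without teleportation has one parameter per step. The same argument shows that it reaches only a null set when $T<4Dd^2$. $\square$

## B Proof of the Nondegeneracy Lemma

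A nonzero analytic function on a Euclidean space vanishes only on a null set. Lemma A.1 consists of finitely many conditions, each implied by the nonvanishing of an analytic function. It therefore suffices to satisfy each condition at one choice of data and weights. Different conditions may use different choices. The functions are polynomial in the residuals $r_s$, so we may let the residuals take arbitrary values.

For part 1, take $\phi$ to be the identity, $U=[I_d\ 0]$, and inputs with nonzero entries. Then each $\Lambda_{e_a}$ and each $\partial_{\beta_a}\mathcal L$ is a nonconstant affine function of the labels.

### B.1 Replacing Samples by Taylor Coefficients

Each remaining condition says that a matrix $\sum_{s}\mathcal M(\mathbf x_s,r_s)$ is onto, where $\mathcal M$ is analytic in $\mathbf x$ and linear in $r$. The matrix has at most $Dd^2$ rows, since (P3) is treated one column at a time.

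**Lemma B.1.** *Suppose $\mathcal M$ has $n\le M$ rows. Suppose also that some linear combination of Taylor coefficients at $\mathbf x=0$ of the maps $\mathcal M(\cdot,r)$, for various $r$, is onto. Then $\sum_{s=1}^M\mathcal M(\mathbf x_s,r_s)$ is onto for some data.*

*Proof.* The linear span of the values of $\mathcal M$ is closed, so it contains all these Taylor coefficients. Hence some finite sum $\sum_i\lambda_i\mathcal M(\mathbf x_i,r_i)$ is onto.

One of its maximal minors is a nonzero polynomial of degree $n$ in the $\lambda_i$. Choose a monomial of this polynomial, and set to zero all variables that do not occur in it. The resulting polynomial is still nonzero, so a sum with at most $n$ terms is onto. Absorb each $\lambda_i$ into $r_i$, and take $r_s=0$ for the unused samples. $\square$

We use residuals supported on the last position. This position sees every token, with or without a mask. Except in the last computation below, we take $U=[I_d\ 0]$. Lemma B.1 then lets us replace $\Lambda_c$ by

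$$\sum_{a=1}^dc_a\,\mu_a\big(N(\phi(\mathbf x))_{L,a}\big),$$

where each $\mu_a$ is any finite linear combination of Taylor coefficients at $\mathbf x=0$.

Write $p=x_L$ and $q=x_1$. We specify $\mu_a$ by its values on monomials in $p$ and $q$, and let it vanish on all other monomials. Note that

$$N(z)=\alpha z-\alpha'\|z\|^2z+O(\|z\|^5),\qquad\alpha,\alpha'>0.\tag{6}$$

Nonzero overall constants are omitted below.

### B.2 Verification of Parts 2–5

**Part 2.** Fix $d$ inner gains and number them $1,\dots,d$. Take all gains equal to $1$, and take $Q=K=0$, $V=I$ and $W^1=W^2=[I\ 0]$. Each gain now acts through a single column of $O$ or $W^3$. Set the column of the $a$-th selected gain to $\delta e_a$, and set all other columns of these matrices to zero.

Differentiate the last output token with respect to the $a$-th selected gain, divide by $\delta$, and let $\delta\to0$. By (6), the Taylor terms of degree at most two lie along $e_a$. If this gain has index $j$ within its sublayer, they include a nonzero multiple of $p_j$ for attention, or of $p_j^2$ for a feedforward layer. Let $\mu_a$ extract that coefficient.

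The limiting matrix of the vectors $\xi_j/\delta$ is then diagonal and invertible. By Lemma B.1 it is invertible for some data, and by continuity this remains true for small $\delta\ne0$.

**Part 3.** Let $\mu_a$ extract the coefficient of $p_a$. By (3), $C(c)=\operatorname{diag}(c)$. Take $O_J$ to be $k$ copies of $I_\rho$ stacked vertically. Each interval of rows then receives its own term $S+\Omega S'$, where $\Omega=\operatorname{diag}(1,\dots,\rho)$ and $S,S'$ are symmetric.

The skew part of $\Omega S'$ has entries $\frac12(a-b)S'_{ab}$, so it is arbitrary. The matrix $S$ supplies an arbitrary symmetric part.

**Part 4.** For $O$, the same functionals give $F_{\mathbf 1}^O=V$.

For $Q$ and $K$, take $O=I$. The last token in the definition of $F^Q$ or $F^K$ has a Taylor series starting in degree three. In head $i$, its part that is linear in $p$ and quadratic in $q$ is $(L-1)/L^2$ times

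$$\big(p\,\delta Q_i\,R^{L-1}K_i^\top q^\top\big)\,qV_iO_i^\top\qquad\text{or}\qquad\big(p\,Q_iR^{L-1}\,\delta K_i^\top q^\top\big)\,qV_iO_i^\top,$$

where $\delta Q$ and $\delta K$ are the directions of differentiation.

For $Q$, take $K=I$, and let $X$ have column blocks $\delta Q_iR^{L-1}$. Using Kronecker deltas, set

$$\mu_a(p_bq_jq_l)=\delta_{bl}\delta_{ja}+\delta_{bj}\delta_{la}.$$

This is well defined because it is symmetric in $j$ and $l$. It gives

$$\langle F_{\mathbf 1}^Q,\delta Q\rangle=\langle X,V\rangle+\sum_i\operatorname{tr}(X_{ii})\operatorname{tr}(V_{ii}),$$

where $X_{ii}$ and $V_{ii}$ are the diagonal $d_h\times d_h$ blocks. This bilinear form is positive definite, so $V\mapsto F_{\mathbf 1}^Q$ is invertible.

For $K$, take $Q=I$, and let $X$ have column blocks $\delta K_i(R^{L-1})^\top$. Setting $\mu_a(p_bq_jq_l)=\delta_{ba}\delta_{jl}$ gives $\langle F_{\mathbf 1}^K,\delta K\rangle=\langle X,V\rangle$.

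For (P3), consider a neuron with columns $w^1,w^2,w^3$. Its leading term is $(pw^1)(pw^2)(w^3)^\top$. Take $w^2=e_1$, and let $\mu_a$ extract the coefficient of $p_1p_a$. The corresponding column of $F^1(0)$ is then $w^3$. Exchanging the roles of $w^1$ and $w^2$ treats $F^2(0)$.

**Part 5.** Take $O=I$ in every block, and put $P_\ell=V^{(1)}+\dots+V^{(\ell)}$. The matrices $P_1,\dots,P_D$ can be chosen independently.

*The map $\dot F^3(0)$.* Number the neurons of the column group $j=1,2,\dots$. In every block, give neuron $j$ the columns $w^1=e_1$ and $w^2=e_j$. Its leading activation is $H_j(z)=z_1z_j$.

Let $X$ be a variation of these columns of $W^3$ in block $\ell$, and let $\bar x$ be the mean input token. By (3), the quadratic part of the last token in the definition of $\dot F^3(0)$ is

$$\mathrm dH(p)[\bar xP_\ell]\,X^\top+\frac1L\sum_{b=1}^LH(x_b)\,X^\top(P_D-P_\ell).$$

The two terms come from the attention sublayers before and after this feedforward sublayer. Let $\mu_a$ extract the coefficient of $p_1q_a$. The second term contains no product of two different tokens, so it does not contribute. The first shows that entry $(a,j)$ of $\dot F^3(0)$ in block $\ell$ is $(1+\delta_{j1})(P_\ell)_{aj}$. The map is therefore onto, jointly over all blocks.

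*The map $\dot F^U(0)$.* Let $\mathcal I$ be a row group. Here Lemma B.1 lets us choose a Taylor functional $\mu_j$ for each of the $v$ output coordinates. Entry $(a,j)$ of $\dot F^U(0)$ becomes

$$\mu_j\Big(\big(\mathrm dN(p)[\bar u_LP_D]\big)_a\Big).$$

Take $a,a'\in\mathcal I$ and $b\notin\mathcal I$. By (6), the coefficient of $p_{a'}p_bq_l$ in coordinate $a$ is $\delta_{aa'}(P_D)_{lb}$.

Since $|\mathcal I|\le d/(\kappa+1)$ and $v\le\kappa d$, we have $|\mathcal I|\,v\le(d-|\mathcal I|)\,d$. We can thus assign distinct pairs $(b(a,j),l(a,j))$, with $b(a,j)\notin\mathcal I$, to the pairs $(a,j)$ with $a\in\mathcal I$. Let $\mu_j$ be the sum over $a\in\mathcal I$ of the coefficients of $p_a\,p_{b(a,j)}\,q_{l(a,j)}$. The entries of $\dot F^U(0)$ in the rows $\mathcal I$ are then distinct entries of $P_D$, so this map is onto as well.

This completes the proof of Lemma A.1. $\square$
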